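# The exact radius of empirical Bayes scaled Gaussian posteriors in the white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the scale of a Gaussian prior is chosen by maximizing the marginal likelihood, the order of the posterior contraction rate is well understood. We determine the contraction radius itself. For every Gaussian prior of full support and every nonzero square-summable signal we give two-sided finite-sample bounds with universal constants. Under a weak condition on the prior variances, and no condition on the signal, the posterior concentrates on a sphere of explicit deterministic radius for all sample sizes outside a set of density zero. The exceptional set cannot be removed. For priors with polynomial variances we also find the exact asymptotic maximal risk over hyperrectangles, and the best constant in the contraction rate, for all regularities of prior and truth. In the adaptive range this constant is the larger of two explicit numbers. One comes from the largest signal in the hyperrectangle, and the other from the same signal with its low frequencies deleted.

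**AMS 2000 subject classifications:** Primary 62G05, 62G20; secondary 62C12.

**Keywords and phrases:** Empirical Bayes, Gaussian white noise, rate of contraction, exact constant, hyperrectangle, least favourable signal.

## 1. Introduction

A Gaussian prior in a nonparametric problem is seldom used with a scale fixed in advance. The scale determines the amount of smoothing, and a standard way to choose it is to maximize the marginal likelihood. The maximizer is then substituted in the posterior distribution. Since the marginal likelihood is not an estimate of the frequentist risk, it is not obvious how far the resulting *empirical Bayes posterior* lies from the parameter that generated the data.

Szabó, van der Vaart and van Zanten [13] studied this question in the white noise model, for prior variances $\tau^2k^{-1-2\alpha}$ and a true sequence with $\theta_{0,k}^2\le C^2k^{-1-2\beta}$. Their main result, Theorem 2.2 of [13], shows that the posterior concentrates on a ball of radius $M_n\varepsilon_{n,\alpha,\beta}$ for every $M_n\to\infty$. The rate $\varepsilon_{n,\alpha,\beta}$ is minimax if $\beta<\alpha+1/2$, loses a logarithmic factor at $\beta=\alpha+1/2$, and does not depend on $\beta$ beyond this point. They show that the order is sharp if the coefficients satisfy a matching lower bound, or if $\beta>\alpha+1/2$ and $\theta_0\ne0$.

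Later work extended this in several directions. Estimation of $\alpha$ instead of $\tau$ is treated in [6]. Rousseau and Szabó [10] attach a rate $\varepsilon_{n,0}$ to each individual truth, in general models. They give conditions under which the posterior lies at distance between $\delta_n\varepsilon_{n,0}$ and $M_n\varepsilon_{n,0}$, where $\delta_n\to0$ and $M_n\to\infty$. Closest to the present paper is the work of Sniekers and van der Vaart [12] on Gaussian regression. Under conditions on the prior eigenvalues they show that the estimated scale nearly minimizes a deterministic criterion, which we also use, and they deduce contraction rates of oracle type. All these results identify the radius up to unspecified factors.

Exact constants appear in the spline literature on generalized maximum likelihood, which goes back to Wahba [15]. Kou [8] computes efficiencies when the Bayesian model is true. For a fixed truth, [9, 11] compare the estimated smoothing parameter with a root of the expected score equation. In [11] this root is assumed to be unique, and it is evaluated exactly when the truth has finite spline penalty. For general signals, however, the marginal likelihood can have several local maxima (see [13, Section 4.6]), and expansion around one root does not describe the global maximizer.

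In this paper we find the radius up to a factor $1+o(1)$, without any smoothness, self-similarity or uniqueness assumption. The underlying finite-sample inequalities hold for arbitrary prior variances. The asymptotic formula holds for all sample sizes outside a sparse set, where the maximizer can switch between distant local maxima. We show by example that at such sample sizes the radius can be random in the limit.

We then return to the priors and hyperrectangles of [13]. We make their theorem uniform in the truth and replace $M_n$ by the best possible constant, for every $\alpha$ and $\beta$. We also obtain the exact asymptotic maximal risk of the posterior mean. The largest signal in the hyperrectangle turns out not always to be least favourable. Deleting its low frequencies can cause the likelihood to discard all that remains, at a greater loss. Signals with gaps are known to spoil the coverage of credible sets [14]. Here we prove that the full signal and one critical gap are the only two candidates for the worst case. To our knowledge, neither the formula for general signals nor these constants were known.

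The stochastic part of the proof uses a maximal inequality of the kind developed for ordered linear smoothers [7, 3, 1]; we prove the version we need. We combine it with an exact identity for the loss at a stationary point of the likelihood, and with a comparison of neighbouring sample sizes that replaces curvature assumptions. This comparison is in the spirit of the convexity arguments for free energies in statistical mechanics. The worst case is found by solving a limiting variational problem.

Section 2 contains the results and Section 3 evaluates some of the constants. The proofs are in Sections 4–6, with three auxiliary lemmas in the appendix.

The norm of $\ell^2$ is $\|\cdot\|$. The notation $a_n\sim b_n$ means $a_n/b_n\to1$, and $\lesssim$ denotes inequality up to a constant factor.

## 2. Main results

### 2.1. Setup

We observe
$$X_k=\theta_{0,k}+n^{-1/2}Z_k,\qquad k=1,2,\dots,$$
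where $\theta_0\in\ell^2$ and the $Z_k$ are independent standard normal variables. The priors are
$$\Pi_\tau=\bigotimes_{k=1}^\infty N(0,\tau^2\lambda_k),\qquad \lambda_k>0,\quad\sum_k\lambda_k<\infty .$$
Since white noise is rotation invariant, this covers every centred Gaussian prior of full support on $\ell^2$. We call the choice $\lambda_k=k^{-1-2\alpha}$ of [13], with $\alpha>0$, the *power prior*.

We use the parameter $t=n\tau^2\ge0$ and put
$$s_k(t)=\frac{t\lambda_k}{1+t\lambda_k},\qquad w_k(t)=1-s_k(t).$$
For fixed $t$ the posterior is $\bigotimes_kN(s_k(t)X_k,s_k(t)/n)$. Minus twice the marginal log-likelihood is
$$L_n(t)=\sum_k\big(\log(1+t\lambda_k)-s_k(t)\,nX_k^2\big).\tag{2.1}$$
We shall see that $L_n$ attains its minimum on $[0,\infty)$ almost surely. Let $\hat t_n=n\hat\tau_n^2$ be the smallest minimizer. (The three theorems hold for any measurable choice.) The empirical Bayes posterior is $\Pi_{\hat\tau_n}(\cdot\mid X)$. We write $\hat\theta_n$ for its mean and $\vartheta_n$ for a draw from it. The symbols $\mathrm P_0$ and $\mathrm E_0$ refer to the joint law of $(X,\vartheta_n)$ under $\theta_0$.

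The results are expressed through the deterministic functions
$$b(t)=\sum_kw_k(t)\theta_{0,k}^2,\qquad S(t)=\sum_ks_k(t),\qquad V(t)=\sum_ks_k(t)^2,$$
$$U(t)=\sum_k\big(\log(1+t\lambda_k)-s_k(t)\big).$$
For real $m>0$ let
$$D_m(t)=m\,b(t)+U(t),\qquad \Delta(m)=\min_{t\ge0}D_m(t),\tag{2.2}$$
and let $t_m$ be the smallest minimizer of $D_m$. Up to an additive constant, $D_n$ is the expectation of $L_n$. It is the analogue of the criterion in [12].

### 2.2. Main results

The first theorem holds at every sample size.

**Theorem 2.1.** *There are universal constants $K_0,c_0>0$ with the following properties. For every $(\lambda_k)$, $\theta_0\ne0$, $n\ge1$ and $0<\delta\le1$, with $\mathrm P_0$-probability at least $1-K_0\exp(-c_0\delta^3V(t_{ne^{-\delta}}))$,*
$$t_{ne^{-\delta}}<\hat t_n<t_{ne^{\delta}},\tag{2.3}$$
$$\left|\frac{\|\hat\theta_n-\theta_0\|^2}{b(\hat t_n)}-1\right|\le\delta,\qquad
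\left|\frac{\|\vartheta_n-\theta_0\|^2}{b(\hat t_n)+S(\hat t_n)/n}-1\right|\le\delta.\tag{2.4}$$
*Here $V(t_m)\to\infty$ as $m\to\infty$. Furthermore, for every $\theta_0\in\ell^2$,*
$$\begin{aligned}
\mathrm E_0\big(D_n(\hat t_n)-\Delta(n)\big)&+\mathrm E_0\big|n\|\hat\theta_n-\theta_0\|^2-nb(\hat t_n)\big|\\
&+\mathrm E_0\big|n\|\vartheta_n-\theta_0\|^2-nb(\hat t_n)-S(\hat t_n)\big|\le K_0\sqrt{1+\Delta(n)}.
\end{aligned}\tag{2.5}$$

Since $b$ decreases and $S$ increases, (2.3) and (2.4) give deterministic upper and lower bounds on both losses. They suggest the radius $r_n$ defined by
$$r_n^2=b(t_n)+S(t_n)/n .$$
The next theorem confirms this. A set $\mathcal E\subset\mathbb N$ has *logarithmic density zero* if $\sum_{n\in\mathcal E,\,n\le N}1/n=o(\log N)$.

**Theorem 2.2.** *Let $\theta_0$ be any nonzero element of $\ell^2$.*

*(i) Suppose that $\lambda_k\ge k^{-A}$ for some $A>1$ and all large $k$, and put $\gamma=1/(50A)$. There is a set $\mathcal E\subset\mathbb N$ with $\#(\mathcal E\cap[1,N])=O(N^{1-\gamma})$ such that, as $n\to\infty$ outside $\mathcal E$,*
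$$\Pi_{\hat\tau_n}\big(\theta:(1-n^{-\gamma})r_n\le\|\theta-\theta_0\|\le(1+n^{-\gamma})r_n\mid X\big)\xrightarrow{\mathrm P_0}1,$$
*and both $\hat t_n/t_n$ and $\|\hat\theta_n-\theta_0\|^2/b(t_n)$ tend to $1$ in probability.*

*(ii) For arbitrary $(\lambda_k)$, the ratio $\|\hat\theta_n-\theta_0\|^2/b(t_n)$ tends to $1$ in probability outside a set of logarithmic density zero. The same holds for $\|\vartheta_n-\theta_0\|/r_n$ if $\log S(t)=O(\log U(t))$ as $t\to\infty$.*

*(iii) For the power prior, as $n\to\infty$ through all integers, the distance from $n\|\vartheta_n-\theta_0\|^2/\Delta(n)$ to the interval with endpoints*
$$1\qquad\text{and}\qquad\frac{1+4\alpha}{4\alpha(1+\alpha)}$$
*tends to zero in probability.*

Part (i) applies to every power prior. The condition in (ii) holds whenever $\lambda_k$ decreases and $\sum_{j>k}\lambda_j\le k^A\lambda_k$ for large $k$, and so covers exponentially decreasing variances. Indeed, if $k$ is the first index with $t\lambda_k<1$, then $S(t)\le k+k^A$ and $U(t)\ge(k-1)(\log2-1/2)$.

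Neither endpoint in (iii) can be improved (Section 6.2). For $\alpha=1/2$ they coincide, so the radius is asymptotic to $\sqrt{\Delta(n)/n}$ along all $n$. For every other $\alpha$ an exceptional set is necessary. In Section 6.4 we give a $\theta_0$ for which no deterministic sequence is asymptotic to the radius along all $n$.

The function $\Delta$ is concave, with supergradient $b(t_n)$ at $n$. Thus the squared error of the posterior mean is the slope of the optimized criterion with respect to the sample size. This is a frequentist analogue of the relation between mutual information and Bayes risk in [5].

### 2.3. Exact constants over hyperrectangles

We now take the power prior. For $\beta,C>0$ let
$$\theta_k^*=Ck^{-1/2-\beta},\qquad \Theta=\{\theta:|\theta_k|\le\theta^*_k\text{ for all }k\}.$$
We abbreviate
$$p=1+2\alpha,\quad q=2\beta,\quad\phi(x)=\frac{\pi x}{\sin\pi x},\quad d=\phi(1/p),\quad c=2\alpha d.\tag{2.6}$$
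With $\zeta$ the Riemann zeta function, put
$$N_n=\begin{cases}(C^2n)^{1/(1+2\beta)},&\beta<\alpha+1/2,\\
\big(C^2n\log n/(2+2\alpha)\big)^{1/(2+2\alpha)},&\beta=\alpha+1/2,\\
\big(C^2\zeta(2\beta-2\alpha)\,n\big)^{1/(2+2\alpha)},&\beta>\alpha+1/2.\end{cases}\tag{2.7}$$
Then $N_n/n$ is a constant multiple of the squared rate $\varepsilon_{n,\alpha,\beta}^2$ of [13].

The index $\kappa=0$ will refer to the posterior mean, and $\kappa=1$ to the full posterior. If $\beta<\alpha+1/2$, define
$$\Gamma_\kappa^{\rm full}=\Big(\frac\alpha\beta+\kappa\Big)d\Big(\frac{\phi(q/p)}c\Big)^{1/(1+q)},\qquad
\Gamma^{\rm gap}=\frac1q\Big(\frac c\Lambda\Big)^{q/(1+q)},\qquad
\Gamma_\kappa=\max(\Gamma_\kappa^{\rm full},\Gamma^{\rm gap}),$$
where
$$\Lambda=\max_{z>0}\ z^{1+q}\int_z^\infty\frac{dx}{x^{1+q}(1+x^p)}.$$
If $\beta\ge\alpha+1/2$, define
$$\Gamma_\kappa=\Gamma_\kappa^{\rm full}=\Big(\frac{2\alpha}p+\kappa\Big)d\Big(\frac pc\Big)^{1/(1+p)}.$$

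**Theorem 2.3.** *For all $\alpha,\beta,C>0$, as $n\to\infty$,*
$$\frac n{N_n}\sup_{\theta_0\in\Theta}\mathrm E_0\|\hat\theta_n-\theta_0\|^2\to\Gamma_0,\qquad
\frac n{N_n}\sup_{\theta_0\in\Theta}\mathrm E_0\|\vartheta_n-\theta_0\|^2\to\Gamma_1,$$
*and*
$$\sup_{\theta_0\in\Theta}\mathrm E_0\,\Pi_{\hat\tau_n}\big(\theta:\|\theta-\theta_0\|^2>MN_n/n\mid X\big)\to
\begin{cases}0,&M>\Gamma_1,\\1,&M<\Gamma_1.\end{cases}$$
*If $M<\Gamma_1$, there is also a fixed $\theta_0\in\Theta$ for which this expectation tends to $1$ along a subsequence. Finally, for $\theta_0=\theta^*$ the two squared losses, multiplied by $n/N_n$, converge in mean to $\Gamma_0^{\rm full}$ and $\Gamma_1^{\rm full}$.*

Theorem 2.3 contains the upper bound in Theorem 2.2 of [13]. The lower bounds there follow from our Theorem 2.2(iii). Indeed, $\Delta(n)$ increases with each $|\theta_{0,k}|$, has order $N_n$ at $\theta^*$, and has order at least $n^{1/(2+2\alpha)}$ at every nonzero $\theta_0$.

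## 3. Some numerical illustrations

If $\alpha=\beta$, then $\phi(q/p)=c$, so that $\Gamma_\kappa^{\rm full}=(1+\kappa)d$. The minimax risk of linear estimators over $\Theta$ is $\sum_k\theta_k^{*2}/(1+n\theta_k^{*2})$ (see [4]), which in this case is asymptotic to $dN_n/n$. Thus the empirical Bayes mean attains the linear minimax risk at $\theta^*$. Its maximal risk can nevertheless be much larger, as the following rounded values show.

| $\alpha=\beta$ | $\Gamma_0^{\rm full}$ | $\Gamma_1^{\rm full}$ | $\Gamma^{\rm gap}$ | $\Gamma_0$ | $\Gamma_1$ |
|---|---|---|---|---|---|
| $1/2$ | 1.571 | 3.142 | 2.614 | 2.614 | 3.142 |
| $3/2$ | 1.111 | 2.221 | 3.755 | 3.755 | 3.755 |

The two rows correspond to the eigenvalue decay of Brownian motion and of integrated Brownian motion. Both terms in the maximum that defines $\Gamma_1$ are needed.

At the level of rates, an overly smooth prior costs nothing. The constants show its price. We prove at the end of Section 6.3 that, for $\alpha\ge1/2$ and $\beta<\alpha+1/2$,
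$$1\le\frac{\Gamma_\kappa}{(1+1/q)(2\alpha)^{q/(1+q)}}\le\phi(1/p)^{q/(1+q)}\phi(q/p)^{1/(1+q)}.\tag{3.1}$$
For fixed $\beta$ the right side is $1+O(\alpha^{-2})$. Hence the maximal risk constant grows like $\alpha^{2\beta/(1+2\beta)}$, and $\Gamma_\kappa/\Gamma_\kappa^{\rm full}\to1+2\beta$ as $\alpha\to\infty$.

## 4. Proof of Theorem 2.1

All implicit constants in this section are universal. Since $0\le s_k'\le\lambda_k$ and $\sum_k\lambda_k(1+Z_k^2)<\infty$ almost surely, the series below are continuously differentiable in $t$. From $ts_k'=s_kw_k$ we obtain
$$tU'=V,\qquad 0\le V'\le2U',\qquad 0\le tS'\le S,\qquad g:=-tb'=\sum_ks_kw_k\theta_{0,k}^2\le b.\tag{4.1}$$
In particular $V\le2U$. Both $U$ and $V$ increase from $0$ to $\infty$.

Put $\mu_k=\sqrt n\,\theta_{0,k}$ and
$$\xi(t)=\sum_ks_k(t)(Z_k^2-1+2\mu_kZ_k),\qquad\xi_0(t)=\sum_ks_k(t)(Z_k^2-1).$$
Then $L_n=D_n-n\|\theta_0\|^2-\xi$. Let
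$$\rho(t,u)=n|b(t)-b(u)|+|U(t)-U(u)|.$$
Fix $u\ge0$, $0<\epsilon\le1$ and $x>0$. By Lemma A.2 and (4.1), each of the following holds with probability at least $1-13e^{-x}$:
$$|\xi(t)-\xi(u)|\le2\epsilon\rho(t,u)+Kx/\epsilon\quad\text{for all }t\ge0,\tag{4.2}$$
$$|\xi_0(t)|\le\epsilon V(t)+Kx/\epsilon\quad\text{for all }t\ge0.\tag{4.3}$$
Taking $u=0$, $\epsilon=1/4$ and $x\to\infty$ in (4.2) shows that $L_n-U/2$ is almost surely bounded below. Hence $L_n$ attains its minimum.

### 4.1. The deterministic criterion

Let $\theta_0\neq0$. Since $U'(0)=0>b'(0)$, we have $t_m>0$. Stationarity gives
$$V(t_m)=m\,g(t_m)\le m\,b(t_m).\tag{4.4}$$
For $m<m'$, adding $D_m(t_m)\le D_m(t_{m'})$ and $D_{m'}(t_{m'})\le D_{m'}(t_m)$ gives $b(t_{m'})\le b(t_m)$. As $b$ is strictly decreasing, $t_m\le t_{m'}$.

The function $V(t)/t^2$ decreases, and $tg(t)=\sum_ks_k^2\theta_{0,k}^2/\lambda_k$ increases. By (4.4), $m/t_m^3$ is therefore nonincreasing in $m$, so that
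$$t_{m'}/t_m\ge(m'/m)^{1/3},\qquad m\le m'.\tag{4.5}$$
It follows that $t_m\to\infty$ and $V(t_m)\to\infty$.

### 4.2. Location of the estimated scale

Write $t^\pm=t_{ne^{\pm\delta}}$ and $v=V(t^-)$. First let $u=t_{ne^{\delta/2}}$ and $t\ge t^+$. Minimality of $u$ for $D_{ne^{\delta/2}}$ gives
$$U(t)-U(u)\ge e^{\delta/2}\,n\big(b(u)-b(t)\big)\ge0 .$$
Consequently
$$D_n(t)-D_n(u)\ge\frac{e^{\delta/2}-1}{e^{\delta/2}+1}\,\rho(t,u)\ge\frac\delta5\rho(t,u).\tag{4.6}$$
By (4.1) and (4.5),
$$\rho(t,u)\ge U(t^+)-U(u)\ge v\log(t^+/u)\ge v\delta/6 .$$
Apply (4.2) with $\epsilon=\delta/20$ and $x=\delta^3v/(2400K)$. On the resulting event, for all $t\ge t^+$,
$$L_n(t)-L_n(u)\ge\frac\delta{10}\rho(t,u)-\frac{\delta^2v}{120}>0 .$$
Thus $\hat t_n<t^+$.

Next let $u=t_{ne^{-\delta/2}}$ and $t\le t^-$. Minimality now gives $n(b(t)-b(u))\ge e^{\delta/2}(U(u)-U(t))\ge0$, so (4.6) holds again. Also $\rho(t,u)\ge U(u)-U(t^-)\ge v\delta/6$. The same argument gives $\hat t_n>t^-$. Hence (2.3) holds with probability at least $1-26e^{-x}$.

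### 4.3. An identity for the loss

Let $Y_k=\sqrt nX_k=\mu_k+Z_k$, and evaluate $s_k,w_k$ at $\hat t_n$. Whether or not $\hat t_n=0$, we have $\hat t_nL_n'(\hat t_n)=0$, that is,
$$\sum_ks_kw_kY_k^2=\sum_ks_k .$$
Summing the algebraic identity $(s_kY_k-\mu_k)^2+s_kw_kY_k^2=w_k\mu_k^2+s_kZ_k^2$ over $k$ therefore yields
$$n\|\hat\theta_n-\theta_0\|^2=nb(\hat t_n)+\xi_0(\hat t_n).\tag{4.7}$$

On the event (2.3), inequality (4.4) gives
$$v\le V(\hat t_n)\le V(t^+)\le ne^\delta b(t^+)\le e^\delta nb(\hat t_n).\tag{4.8}$$
Apply (4.3) with $\epsilon=\delta/20$ and $x=\epsilon^2v/K$. On the intersection of the two events,
$$|\xi_0(\hat t_n)|\le\frac\delta{10}V(\hat t_n)\le\frac\delta3\,nb(\hat t_n).$$
This proves the first part of (2.4), with $\delta/3$ in place of $\delta$.

The posterior draw can be written $\vartheta_{n,k}=\hat\theta_{n,k}+\sqrt{s_k/n}\,W_k$, for standard normal $W_k$ independent of each other and of $X$. Put $\Sigma=n\|\hat\theta_n-\theta_0\|^2+S(\hat t_n)$. Then
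$$n\|\vartheta_n-\theta_0\|^2-\Sigma=\sum_ks_k(W_k^2-1+2\mu_k'W_k),\qquad\mu_k'=\sqrt{n/s_k}\,(\hat\theta_{n,k}-\theta_{0,k}),\tag{4.9}$$
where the sum is zero if $\hat t_n=0$. We have $\sum_ks_k^2(1+\mu_k'^2)\le\Sigma$. Apply Lemma A.1 conditionally on $X$, with $x=\delta^2\Sigma/100$. It bounds the absolute value of (4.9) by $\delta\Sigma/3$, except with conditional probability $2e^{-\delta^2\Sigma/100}$. On (2.3) we have $\Sigma\ge V(\hat t_n)\ge v$. Since $(1\pm\delta/3)^2\in[1-\delta,1+\delta]$, the second part of (2.4) follows. The exceptional probabilities add up to at most $K_0e^{-c_0\delta^3v}$.

### 4.4. Bounds in expectation

Let $\theta_0\in\ell^2$ be arbitrary, $\Delta=\Delta(n)$ and $\epsilon=1/(4\sqrt{1+\Delta})$. We have $L_n(\hat t_n)\le L_n(t_n)$ and $\rho(\hat t_n,t_n)\le D_n(\hat t_n)+\Delta$. Hence (4.2) with $u=t_n$ gives
$$D_n(\hat t_n)-\Delta\le2\epsilon\big(D_n(\hat t_n)+\Delta\big)+Kx/\epsilon .$$
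Thus $D_n(\hat t_n)-\Delta\le(2+8Kx)\sqrt{1+\Delta}$ with probability at least $1-13e^{-x}$. Integration over $x$ bounds the first term of (2.5).

Integrating (4.3), and using $V\le2D_n$, gives
$$\mathrm E_0|\xi_0(\hat t_n)|\lesssim\epsilon\,\mathrm E_0D_n(\hat t_n)+1/\epsilon\lesssim\sqrt{1+\Delta}.$$
By (4.7) this bounds the second term.

Given $X$, the sum (4.9) is centred, with variance at most
$$2V(\hat t_n)+4n\|\hat\theta_n-\theta_0\|^2\le4D_n(\hat t_n)+4|\xi_0(\hat t_n)| .$$
The expectation of the right side is $\lesssim1+\Delta$. The Cauchy–Schwarz and triangle inequalities now bound the third term. ∎

## 5. Proof of Theorem 2.2

By Theorem 2.1 it is enough to show that the deterministic quantities change little between the sample sizes $ne^{-\delta}$ and $ne^\delta$. For most $n$ this follows from monotonicity.

Let $G:\mathbb R\to\mathbb R$ be nondecreasing, let $\delta_n>0$, and put
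$$\omega_n=G(\log n+\delta_n)-G(\log n-\delta_n).$$
Suppose that $\delta\ge\delta_n+1/n$ for $M\le n\le N$. Then $\omega_n\le G(y+\delta)-G(y-\delta)$ for $y\in[\log n,\log(n+1)]$, an interval of length at least $1/(2n)$. Integrating over $y$ gives
$$\sum_{n=M}^N\frac{\omega_n}n\le4\delta\Big(G\big(\log(N+1)+\delta\big)-G(\log M-\delta)\Big).\tag{5.1}$$

### 5.1. Variances with a polynomial lower bound

For large $t$ we have $V(t)\ge\frac14\#\{k:t\lambda_k\ge1\}\gtrsim t^{1/A}$. Together with (4.4) and (4.5), this gives, for large $m$,
$$m^{1/3}\lesssim t_m\lesssim m^A,\qquad V(t_m)\gtrsim m^{1/(3A)} .$$
Take $\delta_n=n^{-5\gamma}$. Since $15\gamma<1/(3A)$, assertions (2.3) and (2.4) with $\delta=\delta_n$ hold with probability tending to one.

Let $G(y)=\log t_{e^y}$, which is $O(y)$ as $y\to\infty$. Inequality (5.1) with $N=2M$ and $\delta=2M^{-5\gamma}$ gives
$$\sum_{n=M}^{2M}\omega_n\lesssim M^{1-5\gamma}\log M .$$
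Hence $\mathcal E=\{n:\omega_n>n^{-2\gamma}\}$ has $O(M^{1-3\gamma}\log M)$ elements in $[M,2M]$. Summing over dyadic intervals gives the stated bound on its size.

For $n\notin\mathcal E$, (2.3) implies $|\log(\hat t_n/t_n)|\le n^{-2\gamma}$. By (4.1), the same bound holds for $|\log(b(\hat t_n)/b(t_n))|$ and $|\log(S(\hat t_n)/S(t_n))|$. Together with (2.4), this shows that $\|\hat\theta_n-\theta_0\|^2/b(t_n)$ and $\|\vartheta_n-\theta_0\|^2/r_n^2$ are $1+O(n^{-2\gamma})$ with probability tending to one. Markov's inequality turns the statement on $\vartheta_n$ into the statement on the posterior. This proves (i).

### 5.2. Arbitrary variances

Take $\delta_n=\min(1,V(t_{n/e})^{-1/4})$. Then $\delta_n\to0$, and again (2.3) and (2.4) hold with probability tending to one. Let $G(y)=-\log b(t_{e^y})$. By (4.4), $G(y)\le y+O(1)$ as $y\to\infty$.

Under the additional condition in (ii), add $\log S(t_{e^y})$ to $G$. The sum is still nondecreasing. It is also still $O(y)$, because $U(t_m)\le\Delta(m)\le m\|\theta_0\|^2$.

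In either case, (5.1) with arbitrarily small fixed $\delta$ and sufficiently large fixed $M$ shows that $\sum_{n\le N}\omega_n/n=o(\log N)$. Choose positive $\epsilon_N\downarrow0$ such that this sum is at most $\epsilon_N\log N$ for $N\ge2$. Put $\mathcal E=\{n\ge2:\omega_n>\sqrt{\epsilon_n}\}$. Then
$$\sum_{n\in\mathcal E,\,n\le N}\frac1n\le\sqrt{\epsilon_N}\log N,$$
and $\omega_n\to0$ outside $\mathcal E$. Part (ii) now follows from (2.3) and (2.4).

### 5.3. Bounds along all sample sizes

We have $\Delta(n)\ge U(t_n)\to\infty$, and $\hat t_n\to\infty$ in probability. By Lemma A.3, $S/U\to1/(2\alpha)$ and $V/U\to1/p$ at infinity. Thus (2.5) gives
$$\frac{nb(\hat t_n)+U(\hat t_n)}{\Delta(n)}=1+o_P(1),\qquad
\frac{n\|\vartheta_n-\theta_0\|^2}{\Delta(n)}=1+\Big(\frac1{2\alpha}-1\Big)\frac{U(\hat t_n)}{\Delta(n)}+o_P(1).$$
By (4.8), with $\delta_n$ as in Section 5.2, $nb(\hat t_n)\ge(1/p+o_P(1))U(\hat t_n)$. Therefore
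$$0\le U(\hat t_n)/\Delta(n)\le p/(p+1)+o_P(1).$$
Substituting the two extreme values gives the endpoints in (iii). ∎

## 6. Proof of Theorem 2.3

We use the power prior and the notation (2.6). Put $s(x)=1/(1+x^p)$ and $w(x)=1-s(x)$, so that $w_k(\nu^p)=w(k/\nu)$.

### 6.1. Passage to a limiting criterion

In this subsection $N_n\to\infty$ is arbitrary, $\theta_0$ may depend on $n$, and $n$ may run through a subsequence. Define
$$B_n(\nu)=\frac n{N_n}b\big((N_n\nu)^p\big),\qquad\hat\nu_n=\frac{\hat t_n^{1/p}}{N_n},$$
$$\mathcal L_0=\frac n{N_n}\|\hat\theta_n-\theta_0\|^2,\qquad\mathcal L_1=\frac n{N_n}\|\vartheta_n-\theta_0\|^2 .$$

**Lemma 6.1.** *Suppose that $B_n\to B$ pointwise on $(0,\infty)$, where $B$ is finite and continuous. Put $B(0)=B(0+)\in[0,\infty]$. Let $\mathcal M$ be the set of minimizers of $H(\nu)=B(\nu)+c\nu$ on $[0,\infty)$. Then $\Delta(n)/N_n\to\min H$, and the distance from $(\hat\nu_n,\mathcal L_0,\mathcal L_1)$ to*
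$$\big\{(\nu,\,B(\nu),\,B(\nu)+d\nu):\nu\in\mathcal M\big\}$$
*tends to zero in mean.*

*Proof.* The set $\mathcal M$ is nonempty and compact. By Lemma A.3, uniformly in $\nu\ge0$,
$$\frac{U((N_n\nu)^p)}{N_n}=c\nu+o(1)(1+\nu),\qquad\frac{S((N_n\nu)^p)}{N_n}=d\nu+o(1)(1+\nu).\tag{6.1}$$
Let $H_n(\nu)=D_n((N_n\nu)^p)/N_n$. Then $H_n\to H$ pointwise on $(0,\infty)$, and $\nu\lesssim1+H_n(\nu)$ for large $n$. If $\nu_n\to\nu\in[0,\infty)$ along a subsequence, then eventually $B_n(\nu_n)\ge B_n(\nu+\epsilon)$ for each $\epsilon>0$. Hence $\liminf H_n(\nu_n)\ge H(\nu)$. It follows that $\min H_n\to\min H$, and that every sequence with $H_n(\nu_n)\to\min H$ approaches $\mathcal M$.

In particular $\sqrt{1+\Delta(n)}=o(N_n)$. By (2.5), $H_n(\hat\nu_n)\to\min H$ in mean. Therefore the distance from $\hat\nu_n$ to $\mathcal M$ tends to zero in probability. It also does so in mean, since $\hat\nu_n\lesssim1+H_n(\hat\nu_n)$ is uniformly integrable. Finally, (2.5) and (6.1) give
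$$\mathrm E_0\big|\mathcal L_\kappa-\min H+(c-\kappa d)\hat\nu_n\big|\to0 .$$
For $\nu\in\mathcal M$ we have $\min H-(c-\kappa d)\nu=B(\nu)+\kappa d\nu$, which completes the proof. □

### 6.2. The possible limits over a hyperrectangle

Take $N_n$ from (2.7). We show that every sequence of parameters in $\Theta$ has a subsequence to which Lemma 6.1 applies, with $B(\nu)+\kappa d\nu\le\Gamma_\kappa$ on $\mathcal M$. This implies
$$\sup_{\theta_0\in\Theta}\mathrm E_0(\mathcal L_\kappa-\Gamma_\kappa)_+\to0,$$
and hence all the upper bounds in the theorem.

We shall use that, for $B(\nu)=A\nu^{-r}$ with $A,r>0$, the minimizer is unique and satisfies
$$\nu=(rA/c)^{1/(1+r)},\qquad B(\nu)+\kappa d\nu=(2\alpha/r+\kappa)\,d\nu.\tag{6.2}$$

*The case $q\ge p$.* For $\theta_0=\theta^*$ we have
$$b(x^p)=C^2x^{-p}\sum_kk^{p-q-1}s(k/x).$$
As $x\to\infty$, the sum is $\log x+O(1)$ if $q=p$, and tends to $\zeta(1+q-p)$ if $q>p$. The corresponding functions $B_n^*$ therefore converge to $\nu^{-p}$. By (6.2), $\mathcal L_\kappa\to\Gamma_\kappa^{\rm full}$ in mean, which gives the lower bounds.

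For arbitrary parameters in $\Theta$, the functions $\nu^pB_n(\nu)$ and $\nu^p(B_n^*-B_n)(\nu)$ are nonnegative. They are also nondecreasing, because $tw_k(t)$ increases. Their sum tends to $1$, so the increments of each tend to zero. Along a subsequence, $B_n(\nu)\to A\nu^{-p}$ for some $A\in[0,1]$. The limiting loss is $A^{1/(1+p)}\Gamma_\kappa^{\rm full}\le\Gamma_\kappa$, also when $A=0$. This finishes the case $q\ge p$.

*The case $q<p$.* Define $f_n:(0,\infty)\to[0,1]$ by $f_n(x)=(\theta_{0,k}/\theta_k^*)^2$, where $k=\lceil N_nx\rceil$. With $\psi_\nu(x)=w(x/\nu)x^{-1-q}$,
$$B_n(\nu)=\int_0^\infty f_n(x)\,\psi_\nu\big(\lceil N_nx\rceil/N_n\big)\,dx .$$
The second factor converges to $\psi_\nu$ in $L^1$. Indeed, it is dominated by a multiple of $1+x^{p-q-1}$ on $(0,1]$ and by $x^{-1-q}$ on $(1,\infty)$. Along a subsequence, $f_n$ converges weak-$*$ in $L^\infty$ to some $f$ with $0\le f\le1$. Then $B_n$ converges to
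$$B_f(\nu)=\int_0^\infty f(x)\,w(x/\nu)\,x^{-1-q}\,dx .$$
At $\nu=0$ we read $w(x/0)=1$. Let $H_f$ and $\mathcal M_f$ be the associated criterion and set of minimizers. For $f=1_{(a,\infty)}$, $a\ge0$, we write $B_a,H_a,\mathcal M_a$. Lemma 6.2 below gives the required upper bound.

The parameter $\theta^*$ has the limit $B_0(\nu)=q^{-1}\phi(q/p)\nu^{-q}$, by Lemma A.3. By (6.2), its loss $\mathcal L_\kappa$ converges in mean to $\Gamma_\kappa^{\rm full}$.

The parameters $\theta_{0,k}=\theta_k^*1\{k>aN_n\}$ have the limit $B_a$. Put
$$a_*=(\Lambda/c)^{1/(1+q)},\qquad\text{so that}\qquad\Gamma^{\rm gap}=a_*^{-q}/q .$$
For $a>a_*$, Lemma 6.2 gives $\mathcal M_a=\{0\}$. Both losses then converge in mean to $a^{-q}/q$. Letting $a\downarrow a_*$ proves the lower bounds on the suprema.

To obtain a fixed parameter, let $\theta_{0,k}=\theta_k^*$ if $(2j)!<k\le(2j+1)!$ for some $j$, and $\theta_{0,k}=0$ otherwise. Given $a>a_*$, choose $n_j$ with $aN_{n_j}\sim(2j)!$. Then $f_{n_j}\to1_{(a,\infty)}$ almost everywhere, so $\mathcal L_1\to a^{-q}/q$ along $n_j$. For every $M<\Gamma_1$, either this parameter or $\theta^*$ has the property claimed in the theorem.

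These examples also show that Theorem 2.2(iii) is sharp. For the last parameter, $n\|\vartheta_n-\theta_0\|^2/\Delta(n)\to1$ along $n_j$. For $\theta^*$ with $q\ge p$, the ratio tends to $(2p-1)/(p^2-1)$, which is the other endpoint.

### 6.3. Solution of the variational problem

**Lemma 6.2.** *Let $q<p$. For every measurable $f:(0,\infty)\to[0,1]$, $\nu\in\mathcal M_f$ and $\kappa\in\{0,1\}$,*
$$B_f(\nu)+\kappa d\nu\le\max(\Gamma_\kappa^{\rm full},\Gamma^{\rm gap}).$$
*Moreover, $\mathcal M_a=\{0\}$ for $a>a_*$.*

*Proof.* We may assume that $f$ does not vanish almost everywhere. With $\eta=\kappa/(2\alpha)$, the quantity to be bounded is
$$\min H_f+(\eta-1)c\nu.\tag{6.3}$$
We use the functions
$$F(z)=\int_z^\infty\frac{w(x)}{x^{1+q}}dx,\qquad T(z)=\int_z^\infty\frac{s(x)}{x^{1+q}}dx,\qquad J(z)=p\int_z^\infty\frac{s(x)w(x)}{x^{1+q}}dx .$$
Since $xw'=psw$, integration by parts gives
$$F+T=z^{-q}/q,\qquad qF=J+wz^{-q},\qquad qT=sz^{-q}-J.\tag{6.4}$$

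*Step 1: moving mass to high frequencies.* Choose $a_1\ge0$ with $B_{a_1}(\nu)=B_f(\nu)$. This is possible because $B_a(\nu)$ decreases continuously from $B_0(\nu)\ge B_f(\nu)$ to zero as $a$ increases. For $u\ge\nu$, the ratio
$$r(x)=\frac{w(x/u)}{w(x/\nu)}=\frac{x^p+\nu^p}{x^p+u^p}$$
is nondecreasing in $x$. Therefore
$$B_{a_1}(u)-B_f(u)=\int_0^\infty\big(r(x)-r(a_1)\big)\big(1_{\{x>a_1\}}-f(x)\big)\frac{w(x/\nu)}{x^{1+q}}dx\ge0 .$$
It follows that
$$\min_{u\ge\nu}H_{a_1}(u)=H_{a_1}(\nu)=\min H_f.\tag{6.5}$$

*Step 2: a minimizer at zero.* For $a,u>0$ and $z=a/u$,
$$H_a(u)-H_a(0)=cu-u^{-q}T(z)=u\big(c-a^{-1-q}z^{1+q}T(z)\big).\tag{6.6}$$
Thus $0\in\mathcal M_a$ if and only if $a\ge a_*$, and $\mathcal M_a=\{0\}$ if $a>a_*$.

If $\nu=0$, then $a_1>0$, and (6.5) shows that $0\in\mathcal M_{a_1}$. Hence
$$B_f(0)=a_1^{-q}/q\le\Gamma^{\rm gap}\qquad\text{whenever }0\in\mathcal M_f.\tag{6.7}$$
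From now on let $\nu>0$.

*Step 3: reduction to indicator functions.* Let $\nu_*$ be the unique minimizer of $H_0$. The difference $H_0-H_f=B_{1-f}$ is nonnegative and nonincreasing. So $\min H_f\le\min H_0$, and for $u>\nu_*$,
$$H_f(u)-H_f(\nu_*)\ge H_0(u)-H_0(\nu_*)>0 .$$
Hence $\nu\le\nu_*$. If $\eta\ge1$, this bounds (6.3) by $\Gamma_\kappa^{\rm full}$, and we are done. Assume therefore that $0\le\eta<1$.

For $0\le a\le a_1$ let
$$m_-(a)=\min_{[0,\nu]}H_a,\qquad m_+(a)=\min_{[\nu,\infty)}H_a .$$
These functions are continuous for $a>0$, since $|H_a-H_{a'}|\le|a^{-q}-a'^{-q}|/q$. They are also continuous at zero, since $H_a\uparrow H_0$ as $a\downarrow0$ and the sublevel sets of the $H_a$ are compact and nested.

We have $m_+(0)\le m_-(0)$ because $\nu_*\ge\nu$, and $m_-(a_1)\le m_+(a_1)$ by (6.5). Hence $m_-(a)=m_+(a)$ for some $a\in[0,a_1]$. For this $a$ the function $H_a$ has a minimizer $\nu'\le\nu$, and
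$$\min H_a=m_+(a)\ge m_+(a_1)=\min H_f .$$
Since $\eta<1$, replacing $(f,\nu)$ by $(1_{(a,\infty)},\nu')$ does not decrease (6.3). If $\nu'=0$, then (6.7) applies. It remains to treat $f=1_{(a,\infty)}$ with a minimizer $\nu>0$.

*Step 4: reduction to one variable.* Put $z=a/\nu$. Then $B_a(\nu)=\nu^{-q}F(z)$, and the equation $H_a'(\nu)=0$ reads $c\nu^{1+q}=J(z)$. Thus
$$B_a(\nu)+\kappa d\nu=R(z):=\Big(\frac c{J(z)}\Big)^{q/(1+q)}\big(F(z)+\eta J(z)\big).$$
If $a>0$, the inequality $H_a(\nu)\le H_a(0)$ and (6.6) give $T(z)\ge J(z)$.

The derivative $(T-J)'=s\,(pw-1)z^{-1-q}$ changes sign once, from negative to positive. Also, $T-J$ tends to $\infty$ at zero and to $0$ at infinity. So $T-J$ has a unique zero $z_*$, and is positive exactly on $(0,z_*)$. We conclude that $0\le z\le z_*$.

By (6.4), $(z^{1+q}T)'=z^q(T-J)$, whence $\Lambda=z_*^{1+q}T(z_*)$. The values of $R$ at the endpoints therefore satisfy
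$$R(0)=\Gamma_\kappa^{\rm full},\qquad R(z_*)\le\Big(\frac c{T(z_*)}\Big)^{q/(1+q)}\big(F(z_*)+T(z_*)\big)=\Gamma^{\rm gap}.$$

*Step 5: the maximum of $R$ is at an endpoint.* Put
$$h=-zJ'/J=pswz^{-q}/J,\qquad Q=(1-\eta)ps+h .$$
Using $J'=psF'$ and (6.4), we find
$$R'=\Big(\frac cJ\Big)^{q/(1+q)}\frac{wz^{-1-q}}{1+q}\,(Q-1-q).$$
Furthermore, $zs'=-psw$ and $zh'=h(ps-pw-q+h)$. At a point where $Q=1+q$ we have $h-q=1-(1-\eta)ps$, and hence
$$zQ'=h(1+\eta ps)-(1+q)pw .$$
On $(0,z_*)$, (6.4) gives $sz^{-q}=qT+J>(1+q)J$, which means that $h>(1+q)pw$. So $Q'>0$ at every critical point of $R$ in $(0,z_*)$, and every such point is a strict local minimum. The continuous function $R$ therefore attains its maximum over $[0,z_*]$ at an endpoint. □

This completes the proof of Theorem 2.3. ∎

We can now also prove (3.1). If $\alpha\ge1/2$, then $\eta\le1$, and (6.3) is at most
$$\min H_0=(1+1/q)\,c^{q/(1+q)}\phi(q/p)^{1/(1+q)} .$$
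Both $\Gamma_\kappa^{\rm full}$ and $\Gamma^{\rm gap}$ are values of (6.3), which gives the upper bound. For the lower bound take $f(x)=\min(1,2\alpha x^{1+q})$. Then
$$B_f(0)-B_f(u)\le2\alpha\int_0^\infty s(x/u)\,dx=cu,$$
so $0\in\mathcal M_f$. By (6.7), $\Gamma^{\rm gap}\ge B_f(0)=(1+1/q)(2\alpha)^{q/(1+q)}$.

### 6.4. Example: a random limiting radius

Let $0<\beta<\alpha$ and $r=1+2\beta<p$. Put $\theta_{0,k}^2=k^{-r}$ if $k=i!$ for some $i\ge1$, and $\theta_{0,k}=0$ otherwise. For $N=j!$ and fixed $\nu>0$, as $j\to\infty$,
$$N^rb\big((N\nu)^p\big)=\sum_i(i!/N)^{-r}\,w\big(i!/(N\nu)\big)\to\frac1{1+\nu^p}.$$
Indeed, the terms with $i<j$ are at most $\nu^{-p}(i!/N)^{p-r}$, those with $i>j$ are at most $(N/i!)^r$, and both sums tend to zero. If $n/N^{1+r}\to M\in(0,\infty)$, Lemma 6.1 thus applies with $N_n=j!$ and $B(\nu)=M/(1+\nu^p)$.

The function $\nu^{p-1}/(1+\nu^p)$ has its unique maximum at $\nu_0=(p-1)^{1/p}$. With $M_0=pd\nu_0$, it follows that
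$$\mathcal M=\{0\}\ \text{ if }M<M_0,\qquad\mathcal M=\{0,\nu_0\}\ \text{ if }M=M_0,\qquad\mathcal M\subset[\nu_0,\infty)\ \text{ if }M>M_0 .$$
Let $n$ run through the integers between $M_0N^{1+r}/2$ and $2M_0N^{1+r}$. Then $\mathrm P_0(\hat t_n\le(N\nu_0/2)^p)$ passes from $1-o(1)$ to $o(1)$.

Its successive values differ by $o(1)$. Indeed, by (2.1), $\hat t_n$ is a fixed function of $\sqrt nX=\sqrt n\theta_0+Z$, and the laws of this sequence at $n$ and $n+1$ are at total variation distance $O(n^{-1/2})$. Hence there are $n_j$ for which the probability tends to $1/2$. By Lemma 6.1, this forces $n_j/N^{1+r}\to M_0$.

Along $n_j$, the same lemma shows that $(\mathcal L_0,\mathcal L_1)$ converges in law to the uniform distribution on the two points
$$(M_0,\,M_0)\qquad\text{and}\qquad(M_0/p,\,2M_0/p).$$
So no deterministic sequence is asymptotic in probability to $\|\hat\theta_n-\theta_0\|$ along all $n$. The same is true for $\|\vartheta_n-\theta_0\|$ unless $p=2$, that is, unless $\alpha=1/2$.

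## Appendix

**Lemma A.1.** *Let $0\le a_k\le a$ and $\sum_ka_k^2(1+\mu_k^2)\le h<\infty$. For $x>0$,*
$$\mathrm P\Big(\Big|\sum_ka_k(Z_k^2-1+2\mu_kZ_k)\Big|>\sqrt{8hx}+2ax\Big)\le2e^{-x}.$$

*Proof.* For $|y|<1/2$,
$$\log\mathrm Ee^{y(Z^2-1+2\mu Z)}=-y-\tfrac12\log(1-2y)+\frac{2y^2\mu^2}{1-2y}\le\frac{2y^2(1+\mu^2)}{1-2|y|}.$$
The log moment generating function of the sum is therefore at most $2hy^2/(1-2a|y|)$ for $|y|<1/(2a)$. If a variable has log moment generating function at most $vy^2/(2(1-c'y))$ for $0<y<1/c'$, then it exceeds $\sqrt{2vx}+c'x$ with probability at most $e^{-x}$ [2, Section 2.4]. Apply this to both signs, with $v=4h$ and $c'=2a$. □

**Lemma A.2.** *For $\mu\in\ell^2$ let*
$$\xi(t)=\sum_ks_k(t)(Z_k^2-1+2\mu_kZ_k),\qquad\sigma(t)=V(t)+\sum_ks_k(t)\mu_k^2 .$$
*There is a universal $K$ such that, for each $u\ge0$, $0<\epsilon\le1$ and $x>0$, with probability at least $1-13e^{-x}$,*
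$$|\xi(t)-\xi(u)|\le\epsilon|\sigma(t)-\sigma(u)|+Kx/\epsilon\qquad\text{for all }t\ge0 .$$

*Proof.* We may assume $x\ge1$. For $t'\le t$, the numbers $a_k=s_k(t)-s_k(t')$ satisfy $a_k^2\le s_k(t)^2-s_k(t')^2$ and $a_k^2\le a_k$. So Lemma A.1 applies to $\xi(t)-\xi(t')$, with $h=\sigma(t)-\sigma(t')$ and $a=\min(1,\sqrt h)$. Since $\sigma$ is an increasing homeomorphism of $[0,\infty)$, we may use it as the time parameter.

Consider an interval of $\sigma$-length at most $H$ with one endpoint at $u$. At level $j$, divide it into $2^j$ pieces of equal $\sigma$-length. Let $y\ge1$ and $j_0=\lceil y\rceil$. At level $j$ we apply Lemma A.1 with $2j$ in place of $x$, together with a union bound.

Except with probability $2e^{-j_0}$, the values of $\xi$ at all grid points of level $j_0$ are within $4\sqrt{Hj_0}+4j_0$ of $\xi(u)$. For $j>j_0$, except with probability $2e^{-j}$, all increments between neighbouring points of level $j$ are at most $(4\sqrt j+4j)\sqrt{H2^{-j}}$. These bounds sum to at most a multiple of $\sqrt H$. By continuity of $\xi$, except with probability $4e^{-y}$,
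$$|\xi(t)-\xi(u)|\le K_1(\sqrt{Hy}+y)$$
throughout the interval, where $K_1$ is universal.

Apply this on both sides of $u$, with $H_i=2^ix/\epsilon^2$ and $y_i=x+i$ for $i=0,1,\dots$. The total exceptional probability is at most $8e^{-x}/(1-e^{-1})\le13e^{-x}$. Given $t$, let $i$ be the smallest index with $|\sigma(t)-\sigma(u)|\le H_i$. Then
$$|\xi(t)-\xi(u)|\le K_1\frac x\epsilon\Big(\sqrt{2^i(1+i)}+1+i\Big)\le\frac x\epsilon\big(2^{i-1}1_{\{i\ge1\}}+K\big)$$
for a universal $K$. If $i\ge1$, then $2^{i-1}x/\epsilon\le\epsilon|\sigma(t)-\sigma(u)|$. The assertion follows. □

**Lemma A.3.** *For the power prior, as $x\to\infty$,*
$$S(x^p)\sim d\,x,\qquad V(x^p)\sim c\,x/p,\qquad U(x^p)\sim c\,x .$$
*With $s,w$ as in Section 6, $\int_0^\infty s(y)\,dy=d$, and $\int_0^\infty w(y)y^{-1-q}\,dy=\phi(q/p)/q$ for $0<q<p$.*

*Proof.* Both integrals are instances of
$$\int_0^\infty\frac{y^{r-1}}{1+y^p}\,dy=\frac{\pi}{p\sin(\pi r/p)},\qquad0<r<p .$$
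Integration by parts gives $\int s=p\int sw$, so that $\int s^2=(1-1/p)d=c/p$. The first two relations follow by comparing sums of decreasing functions with integrals. The third follows from $U(x^p)=p\int_0^xV(y^p)y^{-1}\,dy$. □
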